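# Acceleration of the short-memory fractional gradient method with optimized step size in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vieira, Rodrigues and Ferreira observed that a truncated ψ-Hilfer fractional gradient method with optimized step size can be much faster than the classical gradient method on functions of two variables. We analyze their iteration for $\psi(t)=t$, with exact line searches and initial directions that have no zero component. In the plane, the gradient cancels from the recurrence for the search directions. For a constant order $\alpha\in\,]0,1[$, these directions are governed by a rotation through the angle $\arccos((1-\alpha)/2)$.

Our main result is that this rotation accelerates the method. For almost every constant order, and an explicit choice of the first two directions depending only on the condition number $\kappa$, the error is reduced by a factor $\epsilon$ in $O_\alpha(\sqrt\kappa\,\log^8(2\kappa)\log(1/\epsilon))$ iterations on every smooth strongly convex function of two variables. For certain explicit orders, the exponent 8 drops to 2. The factor $\sqrt\kappa$ cannot be improved for any constant order, and the integer order requires a factor $\kappa$.

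For the same planar class we prove linear convergence under every variable order rule. In dimension three or more, convergence holds if the orders stay away from zero and no component of a search direction vanishes, but the fractional method admits no worst-case iteration bound.

**Keywords:** Fractional gradient method; Exact line search; Acceleration; Worst-case complexity; Irrational rotation.

**MSC 2020:** 26A33; 65K05; 90C25; 37E10.

## 1 Introduction

The classical gradient method is slow in narrow valleys, even when its step size is optimized. On a smooth strongly convex function with condition number $\kappa$, it may need of order $\kappa\log(1/\epsilon)$ iterations to reduce the error by a factor $\epsilon$. This already happens for quadratic functions of two variables [2, 8]. Nesterov's method replaces $\kappa$ by $\sqrt\kappa$ [10]. A main reason for studying fractional gradient methods (FGM) is the hope that a non-integer order of differentiation brings a similar gain.

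The short-memory FGM moves the lower limit of the fractional derivative to the previous iterate and keeps the leading term of the resulting series [5, 6, 18]. It has been applied to the training of neural networks [14]. Vieira, Rodrigues and Ferreira [17] derived it from the ψ-Hilfer derivative and combined it, in two dimensions, with a variable order and an optimized step size. For $\psi(t)=t$ their iteration is

$$X_{k+1}=X_k-\frac{\theta_k}{\Gamma(2-\alpha_k)}\,\nabla f(X_{k-1})\odot|X_k-X_{k-1}|^{1-\alpha_k},\tag{1}$$

where products and powers are componentwise and $\theta_k$ minimizes $f$ along the line. On a valley-shaped benchmark they report 71 iterations, against 2923 for the classical method. Their convergence theorem [17, Thm. 5.5] assumes that the iterates converge, and it gives no rate.

Rates are known for other fractional schemes. Shin, Darbon and Karniadakis [15] analyze an untruncated Caputo method on quadratics. Aggarwal [1] treats general smooth strongly convex functions. His bounds are at best those of gradient descent, and he stresses the gap between such bounds and the observed speed. The recent papers [9, 13] prove linear convergence for further variants. We know of no earlier worst-case bound of order smaller than $\kappa$ for an FGM on the full class of smooth strongly convex functions of two or more variables.

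We prove such a bound for (1) in the plane. The starting point is that the gradient in (1) is taken at the previous iterate, where a line search has already fixed its direction. If $\pm e^{u_k}$ is the slope of the $k$-th search direction, this gives

$$u_k=(1-\alpha_k)u_{k-1}-u_{k-2}$$

for every target function. For $\alpha=1$ the directions repeat after four steps. For a typical constant fractional order they never repeat, and they return regularly to the direction of the valley. For initial directions with no zero component, we obtain the following results on smooth strongly convex functions.

- In the plane, the method converges linearly for all choices of $\alpha_k\in\,]0,1]$, including the rule used in [17] (Theorem 4.1).
- In the plane, for almost every constant order and two suitably chosen initial directions, the worst-case complexity is $\sqrt\kappa\log(1/\epsilon)$ up to powers of $\log\kappa$ (Theorem 4.2, Corollary 4.3 and Proposition 4.5).
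- For other planar starts, an explicit integral bounds the asymptotic rate if $f$ is $C^2$ and the rotation is irrational. The bound is accelerated whenever the directions sweep across the valley (Theorem 4.4).
- In higher dimensions, convergence to the minimum point holds under a non-degeneracy assumption, but the worst-case bounds fail (Section 5).

These are statements about the iteration (1). Cutting-plane methods are faster in the plane, and conjugate gradients solve planar quadratics in two steps. Also, our comparison with the classical method concerns the worst case, which can differ greatly from its average behavior [19].

Acceleration without momentum has precedents. Pronzato and Zhigljavsky [12] obtain it on quadratics from suitably equidistributed step sizes, and their ergodic view of rates is the one we take in Theorem 4.4. Step size schedules for general convex functions are surveyed in [3]. Line searches along random directions are analyzed in [16], with bounds linear in $\kappa$. In our setting the directions are deterministic, so a non-quadratic function could move the iterate away just before each favorable direction arrives. Ruling this out is the main part of the proof.

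Section 2 specifies the method, and Section 3 describes its search directions. Section 4 contains the planar results, and Section 5 treats higher dimensions.

## 2 The fractional gradient method and basic notions

Throughout, $f:\mathbb R^n\to\mathbb R$ is of class $C^1$ and has bounded sublevel sets. We write $g_k=\nabla f(X_k)$ and $\Delta_k=f(X_k)-\min f$.

A nonzero scalar factor in a search direction is absorbed by the line search. We may therefore drop the Gamma factor in (1) and replace $X_k-X_{k-1}$ by the previous direction. With the convention $0^0=1$, this gives the following form of [17, Algorithm 3].

```
Inputs:
    Initial point X_0
    Directions D_0, D_1 with no zero component
    Orders α_k in ]0,1], which may depend on the iterates
for k = 0, 1, 2, ... do
    if ∇f(X_k) = 0 then stop
    if k ≥ 2 then D_k = ∇f(X_{k-1}) ⊙ |D_{k-1}|^(1-α_k)
    θ_k = a minimizer of f(X_k - θ D_k) over all real θ
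    X_{k+1} = X_k - θ_k D_k
end
```

Algorithm 1: Short-memory FGM with optimized step size

If the algorithm stops, we continue $(X_k)$ as a constant sequence. A run of (1) is a run of Algorithm 1 as long as no step is zero, provided that its first two directions have no zero component. As in the pseudocode of [17], we put no sign restriction on $\theta_k$.

The truncated method does not depend on the type of the Hilfer derivative. For a general $\psi$, the line search of [17] is made in the variable $\Psi(X)=(\psi(x),\psi(y))$, while the step is applied to $X$. Our results carry over to any increasing bijection $\psi$ onto $\mathbb R$ if the step is also applied to $\Psi(X)$. We do not treat the mixed version.

**Definition 2.1** *(cf. [10]) For $0<m\le L$, the class $\mathcal F_{m,L}(\mathbb R^n)$ consists of the $m$-strongly convex functions with $L$-Lipschitz gradient. We put $\kappa=L/m$ and denote the minimum point by $X^*$.*

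The line search gives

$$\langle g_{k+1},D_k\rangle=0.\tag{2}$$

Together with the standard inequalities of [10, Ch. 2], it yields the following estimates. If $\nabla f$ is $L$-Lipschitz, then

$$\Delta_k-\Delta_{k+1}\ge\frac{\langle g_k,D_k\rangle^2}{2L\|D_k\|^2}.\tag{3}$$

If $f$ is also convex, then

$$\Delta_k-\Delta_{k+1}\ge\frac{\|g_k-g_{k+1}\|^2}{2L}.\tag{4}$$

If $f\in\mathcal F_{m,L}(\mathbb R^n)$, then

$$\Delta_k-\Delta_{k+1}\ge\frac m2\|X_{k+1}-X_k\|^2,\qquad \|g_k\|^2\ge2m\Delta_k.\tag{5}$$

We also need a classical theorem of Minkowski and Radon.

**Lemma 2.2** *(cf. [4]) The distance from the centroid of a planar convex body to any supporting line is at least one third of the width of the body in the direction normal to that line.*

## 3 Auxiliary results

In this section and the next one, $n=2$. The slope of a vector $(x,y)$ is $y/x$.

**Proposition 3.1** *No component of $D_k$ vanishes. If the slope of $D_k$ is written as $\sigma_ke^{u_k}$ with $\sigma_k=\pm1$, then*

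$$\sigma_k=-\sigma_{k-2},\qquad u_k=(1-\alpha_k)u_{k-1}-u_{k-2},\qquad k\ge2.\tag{6}$$

**Proof:** We use induction on $k$. By (2), the nonzero vector $g_{k-1}$ is orthogonal to $D_{k-2}$. Hence it has no zero component, and its slope is $-\sigma_{k-2}e^{-u_{k-2}}$. Componentwise multiplication by $|D_{k-1}|^{1-\alpha_k}$ multiplies this slope by $e^{(1-\alpha_k)u_{k-1}}$. ■

If the algorithm stops, we use (6) to define the later directions. For a constant order $\alpha\in\,]0,1[$, the solution of (6) is

$$u_k=R\cos(k\omega+\phi),\qquad \omega=\arccos\frac{1-\alpha}{2}\in\left]\frac\pi3,\frac\pi2\right[.\tag{7}$$

The *amplitude* $R\ge0$ and the phase $\phi$ depend only on $\alpha$, $D_0$ and $D_1$. The signs $\sigma_k$ have period four, and in four steps the phase advances by

$$\nu=\frac{2\omega}{\pi}$$

turns. The number $\nu$ is irrational for every rational $\alpha\in\,]0,1[$, because $2\cos\omega=1-\alpha$ is then not an algebraic integer.

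In the next lemma, the angle between two directions is the angle in $[0,\pi/2]$ between the lines that they span.

**Lemma 3.2** *For arbitrary orders $\alpha_k\in\,]0,1]$, any four consecutive directions include two that make an angle of at least $\pi/4$.*

**Proof:** Suppose that all angles among $D_k,\dots,D_{k+3}$ are smaller than $\pi/4$. The slopes of $D_k$ and $D_{k+2}$ have opposite signs, so the acute sector between them contains a coordinate axis. Both directions make an angle smaller than $\pi/4$ with this axis, and one of them makes an angle smaller than $\pi/8$. The same holds for $D_{k+1}$ and $D_{k+3}$.

The two axes coincide, since otherwise some angle would exceed $\pi/4$. Thus $u_k,\dots,u_{k+3}$ are all positive or all negative. If they are positive, (6) gives $u_{k+2}<u_{k+1}$, and then $u_{k+3}\le u_{k+2}-u_{k+1}<0$. This is a contradiction, and the negative case is symmetric. ■

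We now quantify how evenly the directions are spread. The relevant arithmetic condition, for $\chi>0$ and $N\in\mathbb N$, is

$$q\operatorname{dist}(q\nu,\mathbb Z)\ge\chi\qquad\text{for } q=1,\dots,N.\tag{8}$$

It implies $\chi\le1/2$.

**Lemma 3.3** *Assume (7) with $R>0$, and assume (8). Let $I\subseteq[-R/10,R/10]$ be a closed interval of length $\ell$.*

*(a) If $\ell>0$ and $80R/(\chi\ell)\le T\le N$, then for each sign $\sigma$, any $T$ consecutive indices include one with $\sigma_k=\sigma$ and $u_k\in I$.*

*(b) Among any $N$ consecutive indices, at most $8+N\ell/(\chi R)$ satisfy $u_k\in I$.*

*(c) Any six consecutive indices include one with $u_k\ge0.7R$ and one with $u_k\le-0.7R$.*

*(d) If $k\ge1$ and $|u_k|\le R/10$, then $u_{k-1}$ and $u_{k+1}$ have opposite signs and moduli at least $0.7R$.*

**Proof:** The preimage of $I$ under the map $t\mapsto R\cos2\pi t$ on $\mathbb R/\mathbb Z$ consists of two arcs. Each has length between $\ell/(2\pi R)$ and $\ell/(6R)$. Along a residue class modulo 4, the sign $\sigma_k$ is constant and $t_k=(k\omega+\phi)/(2\pi)$ advances by $\nu$.

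(a) The indices contain $M=\lfloor T/4\rfloor\ge19R/(\chi\ell)$ successive members of a class with sign $\sigma$. Dirichlet's theorem gives coprime $p,q$ with $1\le q\le M$ and $|q\nu-p|\le1/M$. By (8), $q\ge\chi M$. For $0\le j<q$, the point $j\nu$ lies within $1/q$ of $jp/q$. These points therefore meet every closed arc of length $3/q$, and $3/q\le\ell/(2\pi R)$.

(b) If two indices differ by $4q$ and their phases lie in the same arc, then $\chi/q\le\ell/(6R)$. There are four classes and two arcs, so the count is at most $8\bigl(1+N\ell/(24\chi R)\bigr)$.

(c) Since $\pi/3<\omega<\pi/2$, six consecutive angles $k\omega+\phi$ meet every arc of length $\pi/2$. It remains to note that $\cos(\pi/4)>0.7$.

(d) We have $u_{k\pm1}=u_k\cos\omega\mp R\sin(k\omega+\phi)\sin\omega$. The first term has modulus at most $0.05R$, and the second has modulus at least $0.85R$. ■

For a positive definite matrix $A$, let $\cos_A(D,D')$ be the cosine of the angle between $D$ and $D'$ in the inner product defined by $A$. Then

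$$1-\cos_A^2(D,D')=\frac{\det A\,\det(D,D')^2}{\langle AD,D\rangle\langle AD',D'\rangle}.\tag{9}$$

**Lemma 3.4** *If $f$ is quadratic with positive definite Hessian $A$, then*

$$\Delta_{k+1}=\cos_A^2(D_{k-1},D_k)\,\Delta_k,\qquad k\ge1.\tag{10}$$

*If $f\in\mathcal F_{m,L}(\mathbb R^2)$ is $C^2$ near $X^*$, with Hessian $A$ at $X^*$, and $X_k\to X^*$, then $\Delta_{k+1}\le(\cos_A^2(D_{k-1},D_k)+o(1))\Delta_k$.*

**Proof:** Put $E_k=X_k-X^*$. In the quadratic case, $E_k$ is $A$-orthogonal to $D_{k-1}$, and $E_{k+1}$ is its $A$-orthogonal projection onto the line $A$-orthogonal to $D_k$. This gives (10).

In the general case, $g_k=AE_k+o(\|E_k\|)$. By (2), the $A$-angle between $E_k$ and $D_{k-1}$ tends to $\pi/2$. We bound $f(X_{k+1})$ by the value of $f$ at the same projection as before, and use $f(X^*+E)-f(X^*)=(\tfrac12+o(1))\langle AE,E\rangle$. ■

## 4 The two dimensional case

### 4.1 Convergence for arbitrary orders

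We first remove the hypothesis of convergence from [17, Thm. 5.5], for smooth strongly convex functions and $\psi(t)=t$.

**Theorem 4.1** *Let $f:\mathbb R^2\to\mathbb R$ have bounded sublevel sets and an $L$-Lipschitz gradient. For arbitrary orders $\alpha_k\in\,]0,1]$, Algorithm 1 satisfies*

$$\min_{j\le4k}\|g_j\|^2\le\frac{30L\Delta_0}{k},\qquad k\ge1.$$

*If $f$ is convex, then*

$$\Delta_k-\Delta_{k+4}\ge\frac{\|g_k\|^2}{55L},\qquad k\ge0.\tag{11}$$

*If $f\in\mathcal F_{m,L}(\mathbb R^2)$, then $\Delta_{k+4}\le\left(1-\frac1{28\kappa}\right)\Delta_k$ for all $k\ge0$.*

**Proof:** By Lemma 3.2, for some $j\in\{k+1,k+2,k+3\}$ the angle between $D_{j-1}$ and $D_j$ is at least $\pi/12$. From (2) and (3),

$$\Delta_j-\Delta_{j+1}\ge\frac{\sin^2(\pi/12)}{2L}\|g_j\|^2\ge\frac{\|g_j\|^2}{30L}.$$

Summing over blocks of four steps proves the first claim.

Lemma 3.2 also shows that two of the vectors $g_{k+1},\dots,g_{k+4}$ lie on lines that make an angle of at least $\pi/4$. One of them is therefore at distance at least $\sin(\pi/8)\|g_k\|$ from $g_k$. By (4) and the Cauchy-Schwarz inequality,

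$$\Delta_k-\Delta_{k+4}\ge\frac1{2L}\sum_{j=k}^{k+3}\|g_j-g_{j+1}\|^2\ge\frac{\sin^2(\pi/8)}{8L}\|g_k\|^2.$$

This gives (11). The last claim follows from (5). ■

### 4.2 Convergence at an accelerated rate

The following theorem is our main result.

**Theorem 4.2** *There are absolute constants $C,c>0$ with the following property. Let $f\in\mathcal F_{m,L}(\mathbb R^2)$, and run Algorithm 1 from any $X_0$, with a constant order $\alpha\in\,]0,1[$ and amplitude $R\ge5\log(100\kappa)$. Suppose that (8) holds for some $\chi>0$ and*

$$N=\left\lceil C\chi^{-1}R\sqrt\kappa\,\log(2\kappa)\right\rceil.$$

*Then*

$$\Delta_{k+N}\le(1-c\chi^2)\,\Delta_k\qquad\text{for all }k\ge0.$$

The idea is as follows. If the error hardly decreases, there is a long window in which the iterates stay near one corner of the rectangle circumscribed about the sublevel set. Search lines on alternating sides then confine them to a thin corridor that leads from this corner into the interior of the set. A search along the corridor must reduce the error substantially.

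**Proof:** The properties that we use are invariant under a shift of the index, so we take $k=0$. Put $\varepsilon=c\chi^2$ with $c\le10^{-3}$, and suppose that

$$\Delta_N>(1-\varepsilon)\Delta_0.\tag{12}$$

We call the passage from $X_j$ to $X_{j+1}$ *step $j$*, and we put $K_j=\{X:f(X)\le f(X_j)\}$. Two absolute constants $w_0$ and $C_1$ appear below. They are fixed first, then $c$ is taken small, and finally $C$ is taken large.

*Part 1: normalization.* The set $K_0$ lies between the discs with center $X^*$ and radii $\sqrt{2\Delta_0/L}$ and $\sqrt{2\Delta_0/m}$. Let $a$ and $b$ be the horizontal and vertical sides of its circumscribed axis-parallel rectangle. Then $|\log(a/b)|\le\frac12\log\kappa$.

We translate and rescale the coordinates so that this rectangle becomes $[0,1]^2$. Unless stated otherwise, lengths, angles and slopes refer to these new coordinates, in which we write $X_j=(x_j,y_j)$. The minimal width $w$ of $K_0$ satisfies

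$$\kappa^{-1/2}\le w\le1.$$

Let $Z$ be the midpoint of $X^*$ and the centroid of $K_0$. By Lemma 2.2, $Z\in[1/6,5/6]^2$, and $K_0$ contains the disc of radius $w/3$ about its centroid. By convexity, $f-\min f\le\Delta_0/2$ on the disc of radius $w/6$ about $Z$.

For $0\le j<N$, let $G_j$ be the outer unit normal of $K_{j+1}$ at $X_{j+1}$. It is orthogonal to the line of step $j$, so $\langle G_j,Y-X_j\rangle\le0$ for all $Y\in K_{j+1}$. The set $K_{j+1}$ contains all later iterates and, by (12), the disc about $Z$. Hence

$$\langle G_j,X_l-X_j\rangle\le0\quad(l\ge j),\qquad\qquad\langle G_j,X_j-Z\rangle\ge\frac w6.\tag{13}$$

The first inequality is a discrete form of the half-plane property of self-contracted curves [7].

For $p\le j$, convexity shows that $K_{j+1}$ also contains $X^*+(\Delta_{j+1}/\Delta_p)(K_p-X^*)$. Therefore

$$\langle G_j,Y-X_j\rangle=\langle G_j,Y-X_{j+1}\rangle\le\Bigl(1-\frac{\Delta_{j+1}}{\Delta_p}\Bigr)\bigl|\langle G_j,Y-X^*\rangle\bigr|,\qquad Y\in K_p.\tag{14}$$

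Put $\gamma=e^{-R/2}$. We call a step *horizontal* if its direction has $|\text{slope}|\le\gamma$, and *vertical* if it has $|\text{slope}|\ge1/\gamma$. The slope of step $j$ is now $\sigma_je^{u_j}a/b$, and $\frac12\log\kappa+\log10\le R/10$. In particular, $|\text{slope}|\in[1/10,10]$ implies $|u_j|\le R/10$. Parts (c) and (d) of Lemma 3.3 give two facts:

- Any six consecutive steps include a horizontal step and a vertical step.
- If step $j\ge1$ has $|\text{slope}|\in[1/10,10]$, then one of the steps $j-1$ and $j+1$ is horizontal and the other is vertical.

We shall use the time scales and angles

$$T_0=\lceil2002R/\chi\rceil,\qquad T_r=2^rT_0,\qquad\delta_r=\frac{2^{-r}}{50}.$$

Let $r_*$ be the least $r\ge0$ with $2\delta_r\le w/20$, and put $T_*=T_{r_*}$. Then

$$2^{r_*}\le\frac2w,\qquad r_*+1\le3\log(2\kappa),\qquad T_*\le\frac{4006R}{\chi w},\qquad\frac{T_*}{N}\le\frac{4006}{Cw\sqrt\kappa\,\log(2\kappa)}.\tag{15}$$

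Since $w\sqrt\kappa\ge1$, we have $T_*\le N/2$ for large $C$. Since $\gamma\le(100\kappa)^{-5/2}$, we also have, for large $C$,

$$\eta:=\gamma+\frac{2T_0}{N}\le\frac1{500\sqrt\kappa\,\log(2\kappa)}.\tag{16}$$

*Part 2: quiet indices.* We use the rising sun argument of F. Riesz. An index $i<N$ is *quiet* if

$$\Delta_i-\Delta_{i+T}\le\frac{T\Delta_0}{2N}\qquad\text{for }1\le T\le N-i.\tag{17}$$

Take the first index $i$ that is not quiet, together with an interval $[i,i+T[$ that violates (17), and repeat the procedure from $i+T$. The resulting intervals are disjoint and cover all indices that are not quiet. By (12), their total length is at most $2\varepsilon N$. Hence at least $N/4$ of the indices $i\le N/2$ are quiet.

*Part 3: a window without long steps.* We call a step *long* if its length is at least $1/100$. We claim that there is a quiet $i\le N/2$ such that no step $j$ with $i\le j<i+T_*$ is long.

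Suppose first that $w<w_0$, where $w_0\le1/200$ is small. Choose orthonormal coordinates $(\xi,\zeta)$ in which $K_0$ lies in the strip $0\le\zeta\le w$. A long step $j<N$ projects onto a $\xi$-interval of length at least $1/200$. Its line is thus the graph of an affine function $\zeta_j(\xi)$, whose slope $\lambda_j$ satisfies $|\lambda_j|\le200w$. By (12) and (14) with $p=0$,

$$\pm\bigl(\zeta-\zeta_j(\xi)\bigr)\le\varepsilon\bigl(w+\sqrt2\,|\lambda_j|\bigr)\le300\,\varepsilon w\qquad\text{for all }(\xi,\zeta)\in K_0,\tag{18}$$

where the sign is that of the $\zeta$-component of $G_j$.

We classify the long steps by this sign and by an interval $[q/400,(q+1)/400]$, $q\in\mathbb Z$, contained in the projection of the step. There are at most $1200$ classes. Let $j$ and $l$ belong to the same class. Both segments lie in $K_0$, so (18) gives $|\zeta_j-\zeta_l|\le300\varepsilon w$ on their common interval. Hence $|\lambda_j-\lambda_l|\le240000\,\varepsilon w$.

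The set $K_0$ has extent 1 in both $x$ and $y$, and extent at most $\sqrt2$ in $\xi$. Both components of the unit vector of the $\xi$-axis therefore have modulus at least $(1-w)/\sqrt2$. For small $w_0$, all long steps are thus close in direction to one diagonal of the square, and they have $|\text{slope}|\in[1/2,2]$ in the coordinates $(x,y)$. On this range, $\log|\text{slope}|$ is a Lipschitz function of the angle. The values $u_j$ of one class consequently lie in a subinterval of $[-R/10,R/10]$ of length at most $C_1\varepsilon w$.

Each long step excludes at most $T_*$ values of $i$. By Lemma 3.3(b) and (15), the number of excluded values is at most

$$1200\,T_*\Bigl(8+\frac{NC_1\varepsilon w}{\chi R}\Bigr)\le9600\,T_*+1200\cdot4006\,C_1cN.$$

For small $c$ and large $C$ this is less than $N/4$, so the claim holds in this case.

Suppose now that $w\ge w_0$. Take any quiet $i\le N/2$, and assume that its window contains a long step. By symmetry we may assume that $b\le a$. In the original coordinates the long step has length at least $b/100$, so (5) gives

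$$\Delta_i-\Delta_{i+T_*}\ge\frac{mb^2}{20000}.$$

Choose a horizontal step $j$ with $i\le j\le i+5$, and write $g_{j+1}=(g',g'')$ in the original coordinates. The vector $(ag',bg'')$ is parallel to $G_j$, so $a|g'|\le b|g''|$. By convexity,

$$\frac{\Delta_0}{2}\le\Delta_{j+1}\le a|g'|+b|g''|\le2b\|g_{j+1}\|.$$

Now (11) gives

$$\Delta_i-\Delta_{i+T_*}\ge\frac{\Delta_0^2}{880Lb^2}.$$

The geometric mean of the two lower bounds is at least $\Delta_0/(4200\sqrt\kappa)$. On the other hand, (15) and (17) give

$$\Delta_i-\Delta_{i+T_*}\le\frac{2003\,\Delta_0}{Cw_0\sqrt\kappa\,\log2}.$$

For large $C$ this is a contradiction. The claim is proved, and we fix such an index $i$.

*Part 4: the corner.* Let $j$ be a horizontal step with $i\le j<i+T_*$. The first component of $G_j$ is at most $\gamma$ times the second in modulus. If the second component is positive, (14) gives

$$y-\min\{y_j,y_{j+1}\}\le\gamma+2\Bigl(1-\frac{\Delta_{j+1}}{\Delta_p}\Bigr)\qquad\text{for }(x,y)\in K_p,\ p\le j.\tag{19}$$

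Taking $p=0$ shows that $y_j\ge0.99$. If the second component is negative, we get $y_j\le0.01$ in the same way.

Successive horizontal steps are at most six indices apart, and no step of the window is long. Hence the same alternative holds for all horizontal steps of the window. The same argument applies to the vertical steps. After reflecting the square if necessary, we may assume that $y_j\ge0.99$ for the horizontal steps and $x_j\ge0.99$ for the vertical ones. A reflection changes the signs of all slopes together, so Lemma 3.3(a) remains available.

Let $B=(x_B,y_B)\in[0.99,1]^2$ be the upper right corner of the rectangle circumscribed about $K_i$. For $0\le r\le r_*$, let $J_r$ be the set of steps $j$ with $i<j<i+T_r-1$ and slope in $[1/10,10]$. We show that

$$\|X_j-B\|\le12\cdot2^r\eta\qquad\text{for }j\in J_r.\tag{20}$$

Suppose that step $j-1$ is horizontal and step $j+1$ is vertical. The other case is symmetric. By (17), $1-\Delta_l/\Delta_i\le T_r/N$ for $i\le l\le i+T_r$. Thus (19) with $p=i$, and its vertical analogue, give

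$$0\le y_B-y_j\le2^r\eta,\qquad0\le x_B-x_{j+1}\le2^r\eta.$$

Since $y_{j+1}\le y_B$, we have $y_{j+1}-y_j\le2^r\eta$. The slope of step $j$ is at least $1/10$, so $x_{j+1}-x_j\le10\cdot2^r\eta$. Hence $0\le x_B-x_j\le11\cdot2^r\eta$, and (20) follows.

*Part 5: the corridor.* Put $V=(B-Z)/\|B-Z\|$, and let $V^\perp$ be a unit vector orthogonal to $V$. The slope of $V$ lies in $[1/6,6]$, and $\|B-Z\|>1/5$.

Every direction within the angle $2\delta_0$ of $V$ has slope in $[1/10,10]$. The directions on a given side of $V$, at an angle between $\delta_r$ and $2\delta_r$ from it, correspond to an interval of values of $u$ of length at least $2\delta_r$. Moreover, $T_r-2\ge80R/(2\chi\delta_r)$. By Lemma 3.3(a), we obtain the following property.

(∗) *On each side of $V$, some step in $J_r$ makes an angle $t\in[\delta_r,2\delta_r]$ with $V$.*

Define $P_j=\langle V^\perp,X_j-Z\rangle=\langle V^\perp,X_j-B\rangle$ and $W_r=\max_{j\in J_r}|P_j|$. By (15), (16) and (20), $\|X_j-B\|\le1/10$ for $j\in J_{r_*}$. Hence $0<\langle V,X_j-Z\rangle\le\sqrt2$ for these $j$. The second inequality of (13) gives

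$$\frac w6\le\langle G_j,V\rangle\langle V,X_j-Z\rangle+|P_j|.$$

Consequently,

$$W_r\le\frac w{12}\quad\Longrightarrow\quad\langle G_j,V\rangle\ge\frac{w}{12\sqrt2}>\frac w{20}\quad\text{for all }j\in J_r.\tag{21}$$

We prove by induction that

$$W_r\le12(r+1)\eta,\qquad0\le r\le r_*.\tag{22}$$

By (15) and (16), the right-hand side never exceeds $w/12$.

For $r=0$, (22) follows from (20). Assume it for some $r<r_*$. By (∗) and (21), there are steps $j_+,j_-\in J_r$ with

$$G_{j_\pm}=\sin t_\pm\,V\pm\cos t_\pm\,V^\perp,\qquad t_\pm\in[\delta_r,2\delta_r].$$

Every $l\in J_{r+1}\setminus J_r$ comes after both of these steps. The first inequality of (13), together with (20), gives

$$\pm(P_l-P_{j_\pm})\le\tan t_\pm\,\|X_l-X_{j_\pm}\|\le3\delta_r\cdot24\cdot2^{r+1}\eta<3\eta.$$

Thus $W_{r+1}\le W_r+3\eta$, which proves (22).

We can now apply (21) with $r=r_*$. It gives $\langle G_j,V\rangle>w/20$ for all $j\in J_{r_*}$. However, (∗) provides a step $j\in J_{r_*}$ with $|\langle G_j,V\rangle|\le2\delta_{r_*}\le w/20$. This contradiction shows that (12) is false. ■

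The hypotheses of the theorem can be met explicitly.

**Corollary 4.3** *Let $f\in\mathcal F_{m,L}(\mathbb R^2)$ and $0<\epsilon\le1/2$. Run Algorithm 1 from any $X_0$, with a constant order $\alpha\in\,]0,1[$ and*

$$D_0=(1,1),\qquad D_1=\bigl((100\kappa)^{-5},1\bigr).$$

*For almost every $\alpha$ there is a constant $C_\alpha$, depending only on $\alpha$, such that $\Delta_k\le\epsilon\Delta_0$ whenever*

$$k\ge C_\alpha\sqrt\kappa\,\log^8(2\kappa)\log(1/\epsilon).$$

*If $\nu$ is badly approximable, the same holds with $\log^2(2\kappa)$ in place of $\log^8(2\kappa)$. An example is $\alpha=1-2\cos\bigl((\sqrt2-1)\pi\bigr)\approx0.47$.*

**Proof:** Here $u_k=R\sin k\omega$, with $R=5\log(100\kappa)/\sin\omega$ and $\sin\omega>\sqrt3/2$. By Theorem 4.2, a number of iterations of order $\chi^{-3}\sqrt\kappa\log^2(2\kappa)\log(1/\epsilon)$ is sufficient.

If $\nu$ is badly approximable, (8) holds for all $N$ with a fixed $\chi$. This applies to the quadratic irrational $\nu=2\sqrt2-2$.

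By the Borel-Cantelli lemma, almost every $\nu$ satisfies $q\operatorname{dist}(q\nu,\mathbb Z)\ge c_\nu/\log^2(2q)$ for all $q\ge1$ and some $c_\nu>0$. Take $\chi=c'/\log^2(2\kappa)$ with $0<c'<1/10$. Then $\log(2N)=O(\log(2\kappa)+\log(1/c'))$, so (8) holds if $c'$ is small enough in terms of $c_\nu$. Finally, $\alpha\mapsto\nu$ is a diffeomorphism onto its image, so the exceptional orders form a null set. ■

For this start and irrational $\nu$, we have $u_k\ne u_{k-1}$ for all $k\ge1$. By (2), no step with $k\ge1$ is zero before the minimum point is reached. After its first two line searches, the method of Corollary 4.3 is therefore exactly the iteration (1).

### 4.3 The asymptotic rate

A large amplitude is needed to handle all functions at once. For a given function and the asymptotic rate, it is enough that the directions sweep across its valley.

Suppose that $\sum_k|\alpha_k-\alpha|<\infty$ for some $\alpha\in\,]0,1]$, and let $\omega=\arccos((1-\alpha)/2)$. By (6), the vector $(u_k,u_{k-1})$ evolves under summable perturbations of a fixed matrix $M$ that is conjugate to the rotation by $\omega$. Hence $M^{-k}(u_k,u_{k-1})^{\mathsf T}$ converges, and

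$$u_k=R\cos(k\omega+\phi)+o(1)\tag{23}$$

for some $R\ge0$ and $\phi$.

For a positive definite matrix $A=(a_{ij})$, put

$$\rho=\frac{a_{12}}{\sqrt{a_{11}a_{22}}},\qquad h=\sqrt{1-\rho^2},\qquad u^*=\frac12\log\frac{a_{11}}{a_{22}}.$$

For directions with slopes $\sigma e^{u^*+s}$ and $\sigma'e^{u^*+s'}$, the expression (9) equals

$$S_{\sigma,\sigma'}(s,s')=\frac{h^2\bigl(\cosh(s-s')-\sigma\sigma'\bigr)}{2(\cosh s+\sigma\rho)(\cosh s'+\sigma'\rho)}.$$

We set $s(t)=R\cos t-u^*$ and

$$\Lambda=-\frac1{8\pi}\sum_{\sigma,\sigma'=\pm1}\int_0^{2\pi}\log\Bigl(1-S_{\sigma,\sigma'}\bigl(s(t),s(t-\omega)\bigr)\Bigr)\,dt\in[0,+\infty].\tag{24}$$

**Theorem 4.4** *Let $f\in\mathcal F_{m,L}(\mathbb R^2)$ be $C^2$ near $X^*$, with Hessian $A$ at $X^*$. Suppose that $\sum_k|\alpha_k-\alpha|<\infty$, where $\alpha\in\,]0,1[$ and $\nu$ is irrational.*

*(i) We have $\limsup_k\Delta_k^{1/k}\le e^{-\Lambda}$. If $f$ is quadratic, the order is constant and $X_1\ne X^*$, then $\lim_k\Delta_k^{1/k}=e^{-\Lambda}$ for almost every phase $\phi$.*

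*(ii) If $|u^*|<R$, then*

$$\Lambda\ge\frac{h}{60\max\{R,1\}}\ge\frac1{60\max\{R,1\}\sqrt\kappa}.$$

*(iii) For fixed $\alpha$, $R$ and $u^*$, with $|u^*|<R$ and $|u^*|\ne R\cos(\omega/2)$,*

$$\Lambda\sim\frac{2h}{\sqrt{R^2-(u^*)^2}}\qquad\text{as }h\to0.$$

**Proof:** (i) Theorem 4.1 gives $X_k\to X^*$, so Lemma 3.4 applies. As $k$ runs through the residue classes modulo 4, the pair $(\sigma_k,\sigma_{k-1})$ takes each of its four values once. In each class the phases are equidistributed, by Weyl's theorem. We average the continuous function $\log(1-S_{\sigma,\sigma'}+\delta)$ along the iteration, use (23), and let $\delta\downarrow0$. This proves the upper bound. The statement for quadratics follows from (10) and Birkhoff's ergodic theorem.

(ii) The sum (24) is even in $\rho$, so we assume $\rho\ge0$. For $|s|\le h$ we have

$$\cosh s-\rho\le1.55\,h^2,\qquad\cosh(s-s')+1\ge e^{-1}(\cosh s'+\rho).$$

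Hence $S_{-1,1}(s,s')\ge1/9$. The function $s(t)$ has a zero and is $R$-Lipschitz, so $|s(t)|\le h$ on a set of measure at least $2h/\max\{R,1\}$. The same argument applies to $S_{1,-1}$ and $s(t-\omega)$. Since $-\log(1-S)\ge S$, we get $\Lambda\ge h/(18\pi\max\{R,1\})$. Finally, $h^2\ge4\det A/(\operatorname{tr}A)^2\ge1/\kappa$.

(iii) Again let $\rho\ge0$. The functions $s(t)$ and $s(t-\omega)$ have two simple zeros each, at which the derivative has modulus $\sqrt{R^2-(u^*)^2}$. The four zeros are distinct because $|u^*|\ne R\cos(\omega/2)$. Outside small fixed neighborhoods of them, the integrands are $O(h^2)$.

Consider a zero of $s(t)$. Near it, the terms with $\sigma=1$ are also $O(h^2)$. In the two terms with $\sigma=-1$ we substitute $s(t)=h\tau$. Since $\cosh s-\rho\ge(s^2+h^2)/2$, we have $S_{-1,\sigma'}=O(1/(1+\tau^2))$ uniformly in $h$. This controls the contribution of large $|\tau|$.

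Moreover, $1-S_{-1,\sigma'}\to\tau^2/(1+\tau^2)$ locally uniformly in the strip $|\operatorname{Im}\tau|<1/2$. By Hurwitz's theorem, near any fixed bounded real interval this function is $(\tau-\tau_1)(\tau-\tau_2)$, with $\tau_1,\tau_2\to0$, times a factor that tends uniformly to $1/(1+\tau^2)$. The logarithmic integrals over bounded intervals therefore converge.

Since $\int_{\mathbb R}\log(1+\tau^{-2})\,d\tau=2\pi$, each of the two terms contributes $(2\pi+o(1))h/\sqrt{R^2-(u^*)^2}$ to $8\pi\Lambda$. The zeros of $s(t-\omega)$ are treated in the same way. There are eight such contributions in total, which gives the result. ■

The rule used in [17] is $\alpha_k=1-\frac2\pi\arctan(\beta\|g_k\|)$. For $f\in\mathcal F_{m,L}(\mathbb R^2)$, Theorem 4.1 gives $\sum_k(1-\alpha_k)<\infty$. Thus (23) holds with $\omega=\pi/2$, and the directions approach a cycle of length four. This rule converges linearly, but Theorems 4.2 and 4.4 do not apply to it.

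### 4.4 Lower bounds

If $D_0$, $D_1$ and the orders are fixed in advance, all search directions are independent of $f$. This leads to the following lower bounds.

**Proposition 4.5** *Fix $D_0$, $D_1$, a sequence of orders and $\kappa>1$.*

*(i) For every $k$ there are a quadratic $f\in\mathcal F_{1,\kappa}(\mathbb R^2)$ and a point $X_0\ne X^*$ such that*

$$\Delta_k\ge\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2k}\Delta_0.$$

*(ii) If all directions make an angle of at least $\tau>0$ with some line, there are a quadratic $f\in\mathcal F_{1,\kappa}(\mathbb R^2)$ and a point $X_0\ne X^*$ such that*

$$\Delta_{k+1}\ge\Bigl(1-\frac{4\cot^2\tau}{\kappa}\Bigr)\Delta_k\qquad\text{for all }k\ge0.$$

**Proof:** In both parts we take a Hessian $A$ with eigenvalues $1$ and $\kappa$. We choose $X_0\neq X^*$ with $\langle g_0,D_0\rangle=0$, so that $\Delta_1=\Delta_0$.

(i) Let the eigenvector for $\kappa$ have polar angle $t$. For unit vectors $D$ and $D'$ with polar angles $\beta$ and $\beta'$,

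$$\langle AD,D'\rangle=\frac{\kappa+1}2\cos(\beta-\beta')+\frac{\kappa-1}2\cos(\beta+\beta'-2t).$$

For $q>0$, the mean of $\log|p+q\cos t|$ is $\log(q/2)$ if $|p|\le q$, and $\log\bigl((|p|+\sqrt{p^2-q^2})/2\bigr)$ otherwise. The mean over $t$ of $\log|\cos_A(D,D')|$ is therefore at least

$$\log\frac{\kappa-1}4-\log\frac{(\sqrt\kappa+1)^2}4=\log\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

We sum this over consecutive directions and use (10). Some value of $t$ gives at least the mean, which proves the bound.

(ii) Let the given line be the eigenspace for the eigenvalue $1$, and let $\beta_k$ be the polar angle of $D_k$ measured from it. By (9),

$$1-\cos_A^2(D_{k-1},D_k)\le\frac{\kappa\sin^2(\beta_k-\beta_{k-1})}{\kappa^2\sin^2\beta_k\,\sin^2\beta_{k-1}}=\frac{(\cot\beta_k-\cot\beta_{k-1})^2}{\kappa}\le\frac{4\cot^2\tau}\kappa.$$

The claim follows from (10). ■

Part (i) shows that Corollary 4.3 is sharp up to logarithmic factors. Part (ii) shows why conditions on the order and on the amplitude are needed:

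- For $\alpha=1$ there are at most four directions, so we can take $\tau=\pi/8$. This gives $\Delta_{k+1}\ge(1-24/\kappa)\Delta_k$, whatever $D_0$ and $D_1$ are. The acceleration is therefore due to the fractional order.
- For the dense set of orders with rational $\nu$, the number of directions is bounded in terms of $\alpha$. The worst-case complexity is again of order $\kappa$.
- For amplitude $R$, we can take a coordinate axis and $\cot\tau=e^R$. Worst-case acceleration thus requires $R\ge(\frac14-o(1))\log\kappa$.

## 5 The higher dimensional case

For $n\ge3$, the relation (2) no longer determines the direction of the gradient. Convergence can still be proved, by an argument in the spirit of those for coordinate relaxation methods [11, Ch. 14]. We write $U^{(i)}$ for the $i$-th component of a vector $U$.

**Theorem 5.1** *Let $f\in\mathcal F_{m,L}(\mathbb R^n)$. The iterates of Algorithm 1 converge for arbitrary orders $\alpha_k\in\,]0,1]$. If $\inf_k\alpha_k>0$ and no component of any $D_k$ vanishes, then their limit is $X^*$.*

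**Proof:** We may assume that the algorithm does not stop. Put $H_k=X_{k+1}-X_k$. By (5), $\sum_k\|H_k\|^2<\infty$. For $k\ge2$ we have $g_{k-1}^{(i)}D_k^{(i)}\ge0$ for all $i$, so (2) gives

$$\sum_i|g_{k-1}^{(i)}|\,|D_k^{(i)}|=\langle g_{k-1}-g_{k+1},D_k\rangle\le L\bigl(\|H_{k-1}\|+\|H_k\|\bigr)\|D_k\|.\tag{25}$$

Multiplying by $|\theta_k|$ and summing over $k$, we obtain

$$\sum_{k\ge2}\sum_i|g_{k-1}^{(i)}|\,|H_k^{(i)}|<\infty.\tag{26}$$

Among the limit points of the bounded sequence $(X_k)$, choose one, $\bar X$, with the largest number of nonzero partial derivatives. Let $I$ be the set of the corresponding indices.

Suppose that $X_k\not\to\bar X$. Choose $r>0$ so small that the sequence leaves the ball $B(\bar X,r)$ infinitely often, and that $|\partial_if|$ is bounded away from zero on $B(\bar X,2r)$ for all $i\in I$. We follow the sequence from times at which it tends to $\bar X$ until its next exit from $B(\bar X,r)$. By (26), the change of the coordinates in $I$ along these passages tends to zero.

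Since $H_k\to0$, the exit points accumulate at a point $\tilde X$ with $\|\tilde X-\bar X\|=r$ and $\tilde X^{(i)}=\bar X^{(i)}$ for $i\in I$. By the choice of $\bar X$, we have $\partial_if(\tilde X)=0=\partial_if(\bar X)$ for $i\notin I$. Hence

$$\langle\nabla f(\tilde X)-\nabla f(\bar X),\tilde X-\bar X\rangle=0,$$

which contradicts strong convexity. Thus $X_k\to\bar X$.

Now let $\underline\alpha=\inf_k\alpha_k>0$, and assume that no component of any $D_k$ vanishes. Choose $M\ge1$ with $\|g_k\|\le M$ for all $k$. Since $|D_k^{(i)}|=|g_{k-1}^{(i)}|\,|D_{k-1}^{(i)}|^{1-\alpha_k}$, induction gives

$$|D_k^{(i)}|\le\max\{M^{1/\underline\alpha},\|D_1\|\},\qquad k\ge1.$$

If $\bar X\ne X^*$, there are $i$, $k_0$ and $\delta\in\,]0,1]$ such that $|g_k^{(i)}|\ge\delta$ for $k\ge k_0$. A second induction gives

$$|D_k^{(i)}|\ge\min\{\delta^{1/\underline\alpha},|D_{k_0}^{(i)}|\}>0,\qquad k\ge k_0.$$

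The left-hand side of (25) then stays away from zero, while its right-hand side tends to zero. Hence $\bar X=X^*$. ■

In the plane, the condition on the components holds automatically by Proposition 3.1. In higher dimensions it can fail on the simplest target function.

**Proposition 5.2** *Let $n\ge3$, let $D_0$ and $D_1$ be linearly independent, and let $\alpha_k<1$ for all $k$. For $f(X)=\frac12\|X\|^2$, there is a point $X_0$ from which Algorithm 1 does not converge to $X^*=0$.*

**Proof:** Let $e_1$ and $e_2$ be the first two coordinate vectors. Since $D_0$ has no zero component, the planes $\operatorname{span}(D_0,e_1)$ and $\operatorname{span}(D_0,e_2)$ meet only in the line spanned by $D_0$. Hence $D_1\notin\operatorname{span}(D_0,e_p)$ for some $p\in\{1,2\}$.

Choose $X_0$ orthogonal to $D_0$ and $e_p$, but not to $D_1$. Then $X_1=X_0$ and

$$X_2^{(p)}=-\frac{\langle X_0,D_1\rangle}{\|D_1\|^2}\,D_1^{(p)}\ne0.$$

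On the other hand, $g_1^{(p)}=0$, so $D_k^{(p)}=0$ for all $k\ge2$. The $p$-th coordinate of the iterates never changes again. ■

Thus the worst-case bounds of Theorem 4.1 and Corollary 4.3 have no analogue for $n\ge3$.

## 6 Conclusions

In the plane, the short-memory FGM with optimized step size has search directions that obey an explicit linear recurrence, and the fractional order sets the angle of the associated rotation. For almost every constant order and a suitable pair of initial directions, this lowers the worst-case dependence on the condition number from $\kappa$ to $\sqrt\kappa$, up to logarithmic factors, on all smooth strongly convex functions of two variables. The integer order gives no such gain.

The mechanism relies on the dimension being two. Good performance on planar benchmarks should therefore not be taken as evidence about large problems.

Three questions remain open. The first is whether the variable order rule of [17] is accelerated for typical starting points. The second is the exact power of $\log\kappa$ in Corollary 4.3. The third is the rate of convergence for typical starting points when $n\ge3$.
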